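\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\spmv}{\textsc{spmv}}
\newcommand{\fl}{\mathrm{fl}}

\title{Numerically stable pipelined Conjugate Gradients with predicted shifts, and the sharp cost of stability in a black-box latency model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pipelined Conjugate Gradient (CG) methods spend one \emph{round}, that is, one matrix-vector product overlapped with one global reduction, on each iteration. They pay for this with amplified rounding errors. We determine how many rounds are needed to keep the amplification below a prescribed constant $M\ge2$.

We present an unpreconditioned pipelined CG algorithm that predicts its shifts on the fly. If $M(M+k)\epsilon$ is small, where $\epsilon$ is the working accuracy, its first $k$ iterations satisfy the local error bounds of the classic Lanczos process up to a factor $O(M)$, regardless of the matrix. They take at most $3(k+1)/2$ rounds, plus one for each near-breakdown. For $M\ge10^5$, and under a precision requirement of Paige--Greenbaum type, the extra rounds are compensated by faster convergence. Any residual polynomial $Q$ of degree $m$ that is bounded by $\tau$ near the spectrum is matched in $m+1+O(\log(\|Q\|/\tau)/\log M)$ rounds, where $\|Q\|$ is its maximum from zero to the top of that neighborhood. In particular, the Chebyshev bound on the number of iterations holds for the number of rounds, up to an additive $O(\log(1/\tau))$.

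Both counts are sharp, the second up to the constant in the $O$-term, among deterministic black-box methods that form the Lanczos vectors in order, when errors are propagated with the scalar coefficients held fixed. In this model, if a reduction lasts $\ell$ rounds, the worst-case cost of any bounded amplification is exactly $2-1/(\ell+1)$ rounds per iteration.
\end{abstract}

\section{Introduction}

Krylov subspace methods are the standard solvers for the large sparse linear systems of high-performance computing. For a symmetric positive definite (SPD) system $Ax=b$ the usual choice is the Conjugate Gradient (CG) method \cite{HS}. Starting from $x_0=0$, its $k$-th iterate minimizes the $A$-norm of the error over
\begin{equation}
\mathcal K_k(A,b):=\mathrm{span}\{b,Ab,\ldots,A^{k-1}b\}.
\end{equation}
On a distributed memory machine an iteration has two expensive parts: the sparse matrix-vector product (\spmv) and the global reductions for the dot-products. The reductions can be merged into one \cite{CG,Meurant}, and the pipelined CG method of Ghysels and Vanroose \cite{GV} overlaps that reduction with the \spmv. We call one \spmv{} overlapped with one reduction a \emph{round}. When the two take equally long, pipelining lowers the cost of an iteration from two rounds to one.

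The auxiliary recurrences that make the overlap possible amplify local rounding errors \cite{CRSTT,CYAGV}. Several remedies are known. Residual replacement \cite{CYAGV,VY} improves the attainable accuracy, but may delay convergence. Cools and Vanroose \cite{CV} insert a shift into the auxiliary recurrences and show experimentally that a good shift restores the accuracy of classic CG. Their shift is selected a posteriori, from the coefficients of a completed run. They also derive a version with variable shifts, without a rule for choosing them. Shifted recurrences for deep pipelines are given in \cite{CCV}, without a full rounding error analysis. The predict-and-recompute method of Chen and Carson \cite{CC} avoids the amplification by using two \spmv s, which may share a pass over $A$, in every iteration.

There is an accepted criterion for judging such remedies. The computed Lanczos vectors should have nearly unit length, be nearly orthogonal to their neighbors, and nearly satisfy the three-term recurrence. Paige proved this for the classic Lanczos process \cite{Paige76}, and Greenbaum's theory of finite precision CG rests on it \cite{Chen,Greenbaum89}. Standard pipelined CG can violate the third condition by many orders of magnitude \cite{GLC}. Verifying the conditions for the predict-and-recompute variants was left open in \cite{CC}.

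This paper asks how many rounds it costs to meet the criterion up to a constant factor $M$. Section~\ref{sec:alg} derives a pipelined algorithm with a rule for its variable shifts. We then prove three results.
\begin{enumerate}
\item If $M(M+k)\epsilon$ is small, $k$ iterations of the algorithm meet the criterion in floating point arithmetic, up to a factor $O(M)$ that does not depend on the condition number or on $k$. Apart from near-breakdowns, two iterations never cost more than three rounds (Theorem~\ref{thm:local}).
\item If $M\ge10^5$ and the precision is sufficient for the Paige--Greenbaum theory to apply, the total number of rounds obeys each polynomial bound for the number of CG iterations, up to a logarithmic additive term (Theorem~\ref{thm:rounds}). The reason is that the shifts can be mispredicted often only if CG runs ahead of the bound.
\item Neither count can be improved, apart from the constant in the additive term, by any deterministic black-box method that forms the Lanczos vectors in order. Here stability is measured, as in \cite{CV}, by propagating local errors with fixed scalar coefficients. In this model the optimal worst-case cost is $2-1/(\ell+1)$ rounds per iteration at pipeline depth $\ell$, whatever the value of $M$ (Theorem~\ref{thm:lower}).
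\end{enumerate}
We treat the unpreconditioned case only. The floating point results concern pipeline depth one.

\section{The pipelined CG algorithm with predicted shifts}\label{sec:alg}

\subsection{Conjugate Gradients in Lanczos form}

The normalized CG residuals are, up to sign, the Lanczos vectors $v_0=b/\|b\|$ and
\begin{equation}\label{eq:lanczos}
\delta_iv_{i+1}=Av_i-\gamma_iv_i-\delta_{i-1}v_{i-1},\qquad \gamma_i=(v_i,Av_i),\qquad\|v_{i+1}\|=1,\quad \delta_i>0 .
\end{equation}
Let $T_k$ be the symmetric tridiagonal matrix with diagonal $\gamma_0,\dots,\gamma_{k-1}$ and off-diagonal $\delta_0,\dots,\delta_{k-2}$. Its $LDL^T$ factorization, with pivots $d_i$ and multipliers $\omega_i$, yields the CG iterates \cite[Section~6.7.1]{Saad}. Starting from $\rho_0=\|b\|$,
\begin{equation}\label{eq:update}
\begin{aligned}
d_i&=\gamma_i-\omega_{i-1}\delta_{i-1},&\omega_i&=\delta_i/d_i,&\rho_{i+1}&=-\omega_i\rho_i,\\
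p_i&=v_i-\omega_{i-1}p_{i-1},&\alpha_i&=\rho_i/d_i,&x_{i+1}&=x_i+\alpha_ip_i .
\end{aligned}
\end{equation}
Quantities with index $-1$ are zero. The residual is $b-Ax_i=\rho_iv_i$, and step $i$ lowers the squared $A$-norm of the error by $\rho_i^2/d_i$.

\subsection{Derivation of the algorithm}

A pipelined method keeps a recursively computed copy $w_i$ of $Av_i$. Let $h_i:=w_i-Av_i$ be its gap. Given a shift $\sigma_i$, put $\theta_i:=\gamma_i-\sigma_i$. If the \spmv{} is applied to $w_i-\sigma_iv_i$, which is the Lanczos form of the choice in \cite{CV}, an existing gap evolves according to
\begin{equation}
\delta_ih_{i+1}=-\theta_ih_i-\delta_{i-1}h_{i-1}.
\end{equation}
The propagation matrix of this recurrence has determinant $\delta_{i-1}/\delta_i$, whatever the shift. We therefore apply the \spmv{} to
\begin{equation}
y:=w_i-\sigma_iv_i-\delta_{i-1}v_{i-1}.
\end{equation}
While $z=Ay$ is computed, a reduction delivers $\theta_i=(v_i,y)$ and $\delta_i^2=(y,y)-\theta_i^2$. Then
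\begin{equation}\label{eq:first}
\delta_iv_{i+1}=y-\theta_iv_i,\qquad\delta_iw_{i+1}=z-\theta_iw_i,\qquad h_{i+1}=-(\theta_i/\delta_i)\,h_i .
\end{equation}
The shift now acts as a prediction of $\gamma_i$, and the gap contracts whenever the prediction error is smaller than $\delta_i$. The accumulated amplification is tracked by the scalar recurrence $\psi_{i+1}=1+|\theta_i|\psi_i/\delta_i$.

If $\psi_{i+1}$ would exceed $M$, we spend an extra round, called a \emph{repair}, on computing $w_{i+1}$ explicitly. The discarded recursive value of $w_{i+1}$ is normally still accurate enough to predict $\gamma_{i+1}$, and the reduction of the repair round is used for this purpose. Hence the next iteration needs no repair. In later iterations the shift is the mean of the coefficients $\gamma_i$ found since the last repair.

\begin{algorithm}[t]
\caption{Pipelined CG with predicted shifts}\label{alg}
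\begin{algorithmic}[1]
\Procedure{p-cg-ps}{$A$, $b$, $M$}
\State $z:=Ab$, overlapped with $(b,b)$ \Comment{initial round}
\State $\rho_0:=\sqrt{(b,b)}$; \ $\hat v_0:=b/\rho_0$; \ $\hat w_0:=z/\rho_0$; \ $x_0:=0$; \ $\sigma_0:=0$; \ $\psi_0:=1$; \ $j:=0$
\For{$i=0,1,\dots$}
\State $y:=\hat w_i-\sigma_i\hat v_i-\delta_{i-1}v_{i-1}$
\State $z:=Ay$, overlapped with $(\hat v_i,\hat v_i)$, $(\hat v_i,y)$, $(y,y)$ \Comment{regular round}
\State $\nu_i:=\sqrt{(\hat v_i,\hat v_i)}$; \ $\theta_i:=(\hat v_i,y)/\nu_i^2$; \ $\gamma_i:=\sigma_i+\theta_i$; \ $\Delta:=(y,y)/\nu_i^2-\theta_i^2$
\State $v_i:=\hat v_i/\nu_i$; \ $u:=(y-\theta_i\hat v_i)/\nu_i$; \ $s:=(z-\theta_i\hat w_i)/\nu_i$ \label{line:us}
\State compute $d_i$, $\alpha_i$, $p_i$, $x_{i+1}$ by Eq.\,\eqref{eq:update}
\If{$\Delta>0$ and $\psi:=1+|\theta_i|\psi_i/(\nu_i\sqrt\Delta)\le M$} \label{line:test}
\State $\delta_i:=\sqrt\Delta$; \ $\psi_{i+1}:=\psi$; \ $\sigma_{i+1}:=\sigma_i+\theta_i/(i-j+1)$ \label{line:mean}
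\Else
\State $z:=Au$, overlapped with $(u,u)$, $(u,s)$ \Comment{repair round}
\State $\sigma_{i+1}:=(u,s)/(u,u)$ if $(u,u)>\epsilon\,(y,y)$, and $\sigma_{i+1}:=0$ otherwise \label{line:rq}
\State $\delta_i:=\sqrt{(u,u)}$; \ $s:=z$; \ $\psi_{i+1}:=1$; \ $j:=i+1$
\EndIf
\State compute $\omega_i$, $\rho_{i+1}$ by Eq.\,\eqref{eq:update}; \ stop if $\delta_i=0$
\State $\hat v_{i+1}:=u/\delta_i$; \ $\hat w_{i+1}:=s/\delta_i$
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

The result is Alg.\,\ref{alg}, which produces the CG iterates in exact arithmetic. Since the formula for $\delta_i^2$ suffers from cancellation, a new vector is first stored with a provisional normalization, marked by a hat, and is rescaled one round later. Predicting a norm and measuring it afterwards goes back to Meurant \cite{Meurant}; see also the delayed normalization in \cite{Bielich}. Chen and Carson \cite{CC} use that device to move the term from the previous iteration inside the \spmv. The monitor $\psi_i$ follows the idea of automated residual replacement \cite{CYAGV,VY}, although a repair does not replace the residual.

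\section{Numerical stability analysis}\label{sec:stab}

From now on the variables of Alg.\,\ref{alg} denote computed quantities. We exclude underflow and overflow, and assume that scalar operations have relative error at most $\epsilon$ and that
\begin{equation}
\begin{gathered}
\|\fl(Av)-Av\|\le\epsilon\|A\|\|v\|,\qquad|\fl((v,w))-(v,w)|\le\epsilon\|v\|\|w\|,\\
\Big\|\fl\Big(\sum\beta_jy_j\Big)-\sum\beta_jy_j\Big\|\le\epsilon\sum|\beta_j|\|y_j\|
\end{gathered}
\end{equation}
for sums of at most three terms. Thus $\epsilon$ includes the usual dimensional factors. The symbol $O(X)$ denotes a quantity whose norm is at most an absolute constant times $X$; no higher order terms are discarded. In the derivations of this section we scale $\|A\|=1$.

\subsection{Analysis of local rounding errors}\label{sec:local}

Let $A$ be symmetric. Consider $k$ iterations, and assume
\begin{equation}\label{eq:small}
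M\ge2,\qquad M(M+k)\,\epsilon\le c_\ast ,
\end{equation}
with a sufficiently small absolute constant $c_\ast>0$. If $\delta_{k-1}=0$, let $v_k$ be any unit vector. Put
\[
h_i:=\hat w_i-A\hat v_i,\qquad\chi_i:=\frac{|\theta_i|}{\nu_i\delta_i},\qquad f_i:=Av_i-\delta_iv_{i+1}-\gamma_iv_i-\delta_{i-1}v_{i-1}.
\]
We show by induction that
\begin{equation}\label{eq:ind}
\big|\|\hat v_i\|-1\big|\le10^{-4},\qquad\|h_i\|\le1,\qquad|\sigma_i|\le2,\qquad\delta_{i-1}\le2 .
\end{equation}
This is clear for $i=0$. Suppose it holds up to index $i<k$. The constants below come from Eq.\,\eqref{eq:ind} alone, so they do not grow with $i$, and $c_\ast$ is chosen last.

\emph{Normalization.} We have $y=O(1)$, $\nu_i=\|\hat v_i\|(1+O(\epsilon))$ and $\|v_i\|=1+O(\epsilon)$. Up to errors $O(\epsilon\|y\|)$, the number $\theta_i$ equals $(\hat v_i,y)/\|\hat v_i\|^2$, and $u$ is the component of $y/\nu_i$ orthogonal to $\hat v_i$. By Pythagoras, in either branch of the algorithm,
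\begin{equation}\label{eq:proj}
\begin{gathered}
(v_i,u)=O(\epsilon),\qquad\Delta=\|u\|^2+O(\epsilon\|y\|^2),\qquad\delta_i^2=\|u\|^2+O(\epsilon\|y\|^2),\\
\delta_i+|\theta_i|=O(\|y\|),\qquad\|y\|=O(\delta_i+|\theta_i|).
\end{gathered}
\end{equation}
If there is no repair, then $\chi_i=O(M)$ and hence $\|y\|=O(M\delta_i)$. The difference $\|u\|-\delta_i=O(\epsilon\|y\|^2/\delta_i)$ is then both $O(M^2\epsilon\delta_i)$ and $O(M\epsilon)$. Therefore
\begin{equation}\label{eq:norm}
\|\hat v_{i+1}\|-1=O(M^2\epsilon),\qquad\delta_i\,(\|\hat v_{i+1}\|-1)=O(M\epsilon).
\end{equation}
After a repair both quantities are $O(\epsilon)$. This gives the first bound in Eq.\,\eqref{eq:ind} for $i+1$.

\emph{The gap.} The vectors on line~\ref{line:us} satisfy
\begin{equation}\label{eq:sAu}
s-Au=-(\theta_i/\nu_i)\,h_i+O(\epsilon\|y\|).
\end{equation}
So there is an absolute constant $K$ such that $\|h_{i+1}\|\le\chi_i\|h_i\|+K(1+\chi_i)\epsilon$ if there is no repair, and such that the gap is at most $K\epsilon$ initially and after a repair. Without a repair we thus have
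\[
\|h_{i+1}\|+K\epsilon\le\chi_i(\|h_i\|+K\epsilon)+2K\epsilon,\qquad\psi_{i+1}=1+\chi_i\psi_i+O(M\epsilon)\ge\tfrac12+\chi_i\psi_i .
\]
The inequality $\|h_i\|+K\epsilon\le4K\epsilon\psi_i$ is therefore preserved. Since the monitor never exceeds $M$, both $h_i$ and $h_{i+1}$ are $O(M\epsilon)$. This gives the second bound.

\emph{The recurrence.} Insert the definition of $y$ into that of $u$, and use Eq.\,\eqref{eq:norm} for the indices $i-1$ and $i$. This gives
\[
u=Av_i-\gamma_iv_i-\delta_{i-1}v_{i-1}+O(M\epsilon),\qquad u=\delta_iv_{i+1}+O(M\epsilon).
\]
Together with $(v_i,u)=O(\epsilon)$, and the same relation in the previous iteration, we obtain
\begin{equation}\label{eq:rel}
f_i=O(M\epsilon),\qquad\delta_i(v_i,v_{i+1})=O(M\epsilon),\qquad\gamma_i=(v_i,Av_i)+O(M\epsilon).
\end{equation}

\emph{The shift.} Line~\ref{line:mean} computes the mean of $\gamma_j,\dots,\gamma_i$ with error $O(k\epsilon)$. If line~\ref{line:rq} evaluates the quotient, then $\|y\|/\|u\|=O(\epsilon^{-1/2})$, and Eq.\,\eqref{eq:sAu} gives
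\begin{equation}\label{eq:rq}
\sigma_{i+1}=\frac{(u,Au)}{(u,u)}+O\Big(M\epsilon\frac{\|y\|}{\|u\|}\Big)=\frac{(u,Au)}{(u,u)}+O(M\sqrt\epsilon).
\end{equation}
Hence $\gamma_i$ and $\sigma_{i+1}$ always lie within $10^{-4}$ of the smallest interval that contains $0$ and the spectrum of $A$. This gives the third bound.

\emph{The off-diagonal coefficient.} Let $G_i:=\delta_i(v_{i+1},Av_i)-\delta_i^2$, with $G_{-1}=0$. The dot-product of $f_i$ with $\delta_iv_{i+1}-\delta_{i-1}v_{i-1}$ shows, by Eq.\,\eqref{eq:rel} and the symmetry of $A$, that $G_i-G_{i-1}=O(M\epsilon)$. Thus $\delta_i^2\le\delta_i+O(kM\epsilon)$, so $\delta_i\le2$. The induction is complete.

\emph{Consecutive repairs.} Call iteration $i$ a \emph{near-breakdown} if $\delta_i\le C_0\sqrt\epsilon\,\|A\|$, where $C_0$ is a sufficiently large absolute constant. Suppose that iteration $i$ has a repair, and that neither $i$ nor $i+1$ is a near-breakdown. Then line~\ref{line:rq} evaluates the quotient, and Eqs.\,\eqref{eq:rel}--\eqref{eq:rq} give
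\[
\theta_{i+1}=\gamma_{i+1}-\sigma_{i+1}+O(\epsilon)=O(M\epsilon/\delta_i).
\]
In iteration $i+1$ we have $\Delta\ge\delta_{i+1}^2/4>0$ by Eq.\,\eqref{eq:proj}, and $\psi_{i+1}=1$. The quantity tested on line~\ref{line:test} is thus $(1+O(M/C_0^2))(1+O(\epsilon))\le M$, and there is no repair.

Let $R_k$ and $Z_k$ be the numbers of repairs and of near-breakdowns in iterations $0,\dots,k-1$. At most $2Z_k$ of the $k-1$ pairs of consecutive iterations contain two repairs, so $2R_k\le k+1+2Z_k$. The number of rounds is $1+k+R_k$. We have proved the following.

\begin{theorem}\label{thm:local}
There are absolute constants $c_\ast,C,C_0>0$ such that, for every symmetric $A$ and under Eq.\,\eqref{eq:small}, the Lanczos vectors of Alg.\,\ref{alg} satisfy
\[
\|f_i\|\le CM\epsilon\|A\|,\qquad\delta_i|(v_i,v_{i+1})|\le CM\epsilon\|A\|\qquad(i<k),
\]
and $|\|v_i\|-1|\le C\epsilon$ for $i\le k$. The first $k$ iterations take at most $\min\{2k+1,\ \tfrac32(k+1)+Z_k\}$ rounds.
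\end{theorem}

\subsection{Backward stability and attainable accuracy}\label{sec:acc}

Theorem~\ref{thm:local} makes the classic finite precision theory available. We use Chen's form \cite[Section~5]{Chen} of Greenbaum's theorem \cite{Greenbaum89}, which builds on Paige's augmentation \cite{Paige10}. The result is not new. We repeat the argument because it is stated there for a different algorithm. Put
\begin{equation}\label{eq:eta}
\eta_k:=C_1k^{5/2}M\epsilon\|A\|,
\end{equation}
with a sufficiently large absolute constant $C_1$.

\begin{lemma}\label{lem:model}
Under Eq.\,\eqref{eq:small} there is a symmetric $\tilde A$ with $\|\tilde A-I_{k+1}\otimes A\|\le\eta_k$ for which the exact Lanczos process, started from $\tilde v=(v_0/\|v_0\|,0,\dots,0)$, produces the computed coefficients $\gamma_0,\delta_0,\dots,\gamma_{k-1},\delta_{k-1}$.
\end{lemma}

\begin{proof}
Rescale $v_0,\dots,v_k$ to unit length, which preserves the bounds of Theorem~\ref{thm:local}, and collect them in $V$. Let $T$ be $T_{k+1}$ with its last diagonal entry set to zero. Write $V^TV=I+U+U^T$ with $U$ strictly upper triangular, and put
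\[
B=(I+U)^{-1},\qquad S=I-B,\qquad W=VB .
\]
Then $W^TW=I-S^TS$ and $S^{k+1}=0$. Hence $\|W\|,\|S\|\le1$, and the stacked matrix $\hat V=[W;WS;\dots;WS^k]$ has orthonormal columns, the first being $\tilde v$.

Let $|X|$ be the norm of the first $k$ columns of $X$, so that $|AV-VT|=O(\sqrt kM\epsilon)$. The matrix $N=TU-UT$ is upper triangular, with $N_{jj}=\delta_{j-1}(v_{j-1},v_j)-\delta_j(v_j,v_{j+1})$. The symmetry of $A$ gives $N_{ij}=(v_i,f_j)-(f_i,v_j)$ for $i<j<k$. So $|N|=O(kM\epsilon)$. Next,
\[
TS-ST=BNB,\qquad AW-WT=(AV-VT)B-WNB .
\]
Since $|XY|\le|X|\,\|Y\|$ for upper triangular $Y$, telescoping gives $|AWS^j-WS^jT|=O(k^2M\epsilon)$ for $j\le k$.

Let $Y$ and $E$ consist of the first $k$ columns of $\hat V$ and of $(I\otimes A)\hat V-\hat VT$, respectively. Then $E=O(k^{5/2}M\epsilon)$, and $Y^TE$ is symmetric. The matrix $\tilde A=I\otimes A-EY^T-YE^T+YE^TYY^T$ satisfies $\tilde AY=(I\otimes A)Y-E$, which is the exact Lanczos relation.
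\end{proof}

Now let $A$ be SPD with smallest eigenvalue $\lambda_{\min}$ and condition number $\kappa$. Let $x^\ast=A^{-1}b$, and assume $\eta_k\le\lambda_{\min}/2$. Then $k\epsilon\kappa$ is small, and the eigenvalues of $\tilde A$ and $T_k$ are at least $\lambda_{\min}/2$. We call $\tilde A\tilde x=\rho_0\tilde v$ the \emph{model problem}, and denote its exact CG residuals by $\tilde r_i$. Following \cite{Greenbaum97}, we bound the gap between the true and the recursive residual.

Up to factors $1+O(\epsilon)$, the computed $d_i$ are the exact pivots of a matrix $T'$ obtained from $T_k$ by relative changes $O(\epsilon)$ of the off-diagonal entries. Hence all $d_i$ are positive, and $\det T'=(1+O(\epsilon\kappa))^k\det T_k$. As $\|\tilde r_k\|=\rho_0\delta_0\cdots\delta_{k-1}/\det T_k$, we get
\begin{equation}\label{eq:rho}
|\rho_k|\le2\|\tilde r_k\| .
\end{equation}

Define $g\in\mathbb R^k$ by the exact recurrence $g_i=\alpha_i-\omega_ig_{i+1}$, with $g_k=0$. Then $T''g=\rho_0e_0$, where $e_0$ is the first unit vector and $T''$ is a product of a lower bidiagonal, a diagonal and an upper bidiagonal matrix. These factors agree entrywise, to relative accuracy $O(\epsilon)$, with the nonnegative $LDL^T$ factors of $T'$. So $T''-T_k$ is tridiagonal and $O(\epsilon)$.

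The number $\rho_0\|T_k^{-1}e_0\|$ is the norm of a CG iterate for the model problem. These norms increase toward $\|\tilde x\|$ \cite{Steihaug}, and $\tilde x=O(\|x^\ast\|)$. Thus $\|g\|_1\le\sqrt k\|g\|=O(\sqrt k\|x^\ast\|)$.

The $\alpha_i$ alternate in sign. Hence
\[
|g_j|=\sum_{i\ge j}\omega_j\cdots\omega_{i-1}|\alpha_i|,\qquad\text{while}\qquad\|p_i\|\le2\sum_{j\le i}\omega_j\cdots\omega_{i-1}.
\]
It follows that $\sum_i|\alpha_i|\|p_i\|\le2\|g\|_1$, and that $|g_i|\|p_i\|\le2\|g\|_1$ for each $i$. Since $p_i+\omega_{i-1}p_{i-1}=v_i+O(\epsilon(1+\|p_i\|))$,
\[
x_k=\sum_{i<k}\alpha_ip_i+O(k\epsilon\|g\|_1)=\sum_{i<k}g_iv_i+O(k\epsilon\|g\|_1).
\]
Finally, Theorem~\ref{thm:local}, $T''g=\rho_0e_0$ and $\delta_{k-1}g_{k-1}=-\rho_k(1+O(\epsilon))$ give
\[
A\sum_{i<k}g_iv_i=\rho_0v_0-\rho_kv_k+O(M\epsilon\|g\|_1).
\]
With $\rho_0v_0=b+O(\epsilon\|b\|)$ this proves the next result.

\begin{theorem}\label{thm:gap}
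If $A$ is SPD, Eq.\,\eqref{eq:small} holds and $\eta_k\le\lambda_{\min}/2$, then all pivots $d_0,\dots,d_{k-1}$ are positive and
\[
\|(b-Ax_k)-\rho_kv_k\|=O\big((M+k)\sqrt k\,\epsilon\,\|A\|\,\|x^\ast\|\big).
\]
\end{theorem}

\section{Bounding the number of repairs}\label{sec:count}

We show that every repair lowers the product of the coefficients $\delta_i$, and that a small product forces CG to converge early. Let $A$ be SPD, let Eq.\,\eqref{eq:small} hold, and let $\Lambda\ge\|A\|$. Suppose that $\delta_0,\dots,\delta_{k-1}>0$, where $k\ge1$, and that the computed $\gamma_i,\delta_i$ with $i<k$ are the recurrence coefficients of the orthonormal polynomials $\pi_0,\dots,\pi_k$ of a finitely supported probability measure $\mu$ on $(0,\Lambda]$. Lemma~\ref{lem:model} will supply $\mu$. Define
\begin{equation}
a_i:=\frac{4\gamma_i}\Lambda-2,\qquad c_i:=\frac{4\delta_i}\Lambda,\qquad D_k:=\log\frac2{c_0c_1\cdots c_{k-1}},
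\end{equation}
where $a_k$ is formed from $\int\lambda\pi_k^2\,d\mu$. Logarithms are natural.

\subsection{Repairs force small off-diagonal coefficients}

We start with an elementary finite analogue of the Szeg\H{o}-type sum rules for Jacobi matrices, cf.\ \cite{KS}. Fix $0\le j<l\le k$. Let $H$ be the tridiagonal matrix with diagonal $a_j,\dots,a_l$ and off-diagonal $c_j,\dots,c_{l-1}$. Both matrices $2I\pm H$ are positive semidefinite, so they have bidiagonal Cholesky factors. For either sign we can therefore write $2\pm a_i=\xi_i^2+\zeta_{i-1}^2$ and $c_i=|\xi_i\zeta_i|$, with $\zeta_{j-1}=0$. Then
\[
\prod_{i=j}^{l-1}c_i=|\xi_j\zeta_{l-1}|\prod_{j<i<l}|\xi_i\zeta_{i-1}|\le\sqrt{(2\pm a_j)(2\pm a_l)}\prod_{j<i<l}\Big(1\pm\frac{a_i}2\Big).
\]
The geometric mean over the two signs yields
\begin{equation}\label{eq:sumrule}
\prod_{i=j}^{l-1}c_i\le2\exp\Big(-\frac18\sum_{j<i<l}a_i^2\Big),\qquad\text{and in particular}\qquad\sum_{i<k}a_i^2\le8D_k+4 .
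\end{equation}

A \emph{cycle} is a stretch of iterations $j,\dots,l-1$ that begins at $0$ or just after a repair, and has its only repair in iteration $l-1<k$. Within a cycle, $\psi_j=1$ and $\psi_{i+1}\le1.001+\chi_i\psi_i$. We claim that $1+\chi_{l-1}\psi_{l-1}\ge0.999M$. This is clear if $\chi_{l-1}>2M$. Otherwise Eq.\,\eqref{eq:proj} gives $\Delta=\delta_{l-1}^2(1+O(M^2\epsilon))>0$, and the claim follows from the failure of the test on line~\ref{line:test}. Unrolling the recurrence,
\begin{equation}\label{eq:unroll}
0.998\,M\le\sum_{p=0}^{l-j}\ \prod_{i=l-p}^{l-1}\chi_i .
\end{equation}

Put $P=c_j\cdots c_{l-1}$ and $\Sigma=a_j^2+\dots+a_{l-1}^2$. For $i>j$ let $\bar a_i$ be the mean of $a_j,\dots,a_{i-1}$, and let $X_i=\sqrt{(i-j)/(i-j+1)}\,|a_i-\bar a_i|$. The updating formula for the sample variance gives
\[
\sum_{j<i<l}X_i^2=\sum_{j\le i<l}(a_i-\bar a_l)^2\le\Sigma .
\]
The bounds on $\nu_i$ and on the shifts in Section~\ref{sec:local} give $c_j\chi_j\le4.1$. For $j<i<l$ they give
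\[
c_i\chi_i\le1.001\,(|a_i-\bar a_i|+0.001)\le0.86\sqrt{\frac{i-j+1}{i-j}}\;e^{X_i^2/4},
\]
where we used $Xe^{-X^2/4}\le\sqrt{2/e}<0.858$.

For $p<l-j$ the square roots telescope, and the product of the last $p$ factors $c_i\chi_i$ is at most $0.86^p\sqrt{p+1}\,e^{\Sigma/4}$. The numbers $0.86^p\sqrt{p+1}$ are at most $1.29$, and by Cauchy--Schwarz their sum is at most $0.14^{-3/2}<19.1$. By Eq.\,\eqref{eq:sumrule}, the product of the last $p$ factors $1/c_i$ is at most $2/P$. Hence the right-hand side of Eq.\,\eqref{eq:unroll} is at most $2(19.1+4.1\cdot1.29)e^{\Sigma/4}/P$, and
\[
\log(M/50)\le\log(1/P)+\Sigma/4 .
\]
Now sum over the $R_k$ cycles. By Eq.\,\eqref{eq:sumrule}, the product of the $c_i$ after the last cycle is at most $2$, so the terms $\log(1/P)$ add up to at most $D_k$. The terms $\Sigma/4$ add up to at most $2D_k+1$. Thus
\begin{equation}\label{eq:repairs}
R_k\log(M/50)\le3D_k+1 .
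\end{equation}

\subsection{Small off-diagonal coefficients force early convergence}

Scale $\Lambda=4$. The $k$-th CG residual polynomial of $\mu$ is $\varphi=\pi_k/\pi_k(0)$, and the squared energy norm of the error is $E_k=\int\varphi^2\lambda^{-1}d\mu$. Note that $E_0=\int\lambda^{-1}d\mu\ge1/4$. Let $Q$ be a real polynomial of degree at most $m$ with $Q(0)=1$, put $\|Q\|=\max_{[0,\Lambda]}|Q|\ge1$, and suppose that
\begin{equation}\label{eq:notyet}
\int Q^2\lambda^{-1}d\mu\le\tau^2E_0,\qquad E_k>4\tau^2E_0
\end{equation}
for some $\tau>0$. In words, CG has not yet caught up with $Q$.

Consider the polynomial $q=(1-Q)/\lambda$. Orthogonality gives $\int\varphi\lambda^{-1}d\mu=E_k$. By Cauchy--Schwarz,
\[
\int\varphi q\,d\mu\ge E_k-\tau\sqrt{E_kE_0}\ge\tau\sqrt{E_kE_0}.
\]
Since $\int\varphi^2d\mu\le4E_k$, this implies
\begin{equation}\label{eq:coef}
\Big|\int\pi_kq\,d\mu\Big|\ge\frac\tau4 .
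\end{equation}

We bound the same integral from above. Write $\lambda=2+2\cos\phi$. For complex $0<|\zeta|<1$ put $z=2+\zeta+\zeta^{-1}\notin[0,4]$, and define
\begin{equation}
G(z):=\int\frac{\pi_k(\lambda)}{z-\lambda}\,d\mu,\qquad F(\zeta):=\frac{1-\zeta^2}{\zeta^{k+1}}\,G(z)=2\sum_{t\ge0}\zeta^t\int\pi_k\cos((k+t)\phi)\,d\mu .
\end{equation}
The series follows from the expansion of the Poisson kernel and the orthogonality of $\pi_k$. It shows that $F$ is analytic in the unit disc, with $|F(\zeta)|\le2/(1-|\zeta|)$. Since $2\cos k\phi$ is a monic polynomial in $\lambda$, we have $F(0)=c_0\cdots c_{k-1}=2e^{-D_k}$.

Moreover $F$ has no zeros. Indeed, orthogonality gives $\pi_k(z)G(z)=\int\pi_k^2(z-\lambda)^{-1}d\mu$, which does not vanish outside $[0,4]$. Therefore $\log(20/|F|)$ is harmonic and nonnegative for $|\zeta|\le0.9$, and equals $D_k+\log10$ at the origin. By Harnack's inequality it is at least half of this value on the circle $|\zeta|=r:=0.3$. On that circle,
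\[
|F(\zeta)|\le6.33\,e^{-D_k/2}.
\]

The image of the circle is an ellipse around $[0,4]$. On it, $|z|\ge(1-r)^2/r$, and $|Q(z)|\le\|Q\|r^{-m}$ by Bernstein's inequality. So $|q(z)|\le4.09\|Q\|r^{1-m}$. Cauchy's formula, with $G(z)\,dz=-F(\zeta)\zeta^{k-1}d\zeta$, gives
\[
\Big|\int\pi_kq\,d\mu\Big|=\Big|\frac1{2\pi i}\oint q(z)G(z)\,dz\Big|\le26\,\|Q\|\,r^{k+1-m}e^{-D_k/2}.
\]
Eq.\,\eqref{eq:coef} forces $k\le\deg q\le m-1$. Comparing the two bounds, we find that Eq.\,\eqref{eq:notyet} implies
\begin{equation}\label{eq:deficit}
D_k\le2.41\,(m-k-1)+2\log(104\|Q\|/\tau).
\end{equation}

\subsection{The total number of rounds}

By Eqs.\,\eqref{eq:repairs} and \eqref{eq:deficit}, all but logarithmically many repairs can be charged to iterations that CG saves in comparison with $Q$.

\begin{theorem}\label{thm:rounds}
Let $A$ be SPD, $M\ge10^5$, $m\ge1$ and $0<\tau<1/2$. Assume $M(M+m)\epsilon\le c_\ast$ and $\eta:=\eta_m\le\lambda_{\min}/2$, with $\eta_m$ from Eq.\,\eqref{eq:eta}. Let $Q$ be a real polynomial of degree at most $m$ with $Q(0)=1$ and $|Q|\le\tau$ at all real points within $\eta$ of the spectrum of $A$. Put $\|Q\|=\max_{[0,\|A\|+\eta]}|Q|$. Then after at most
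\begin{equation}\label{eq:total}
m+1+\frac{6\log(125\|Q\|/\tau)}{\log(M/50)}
\end{equation}
rounds Alg.\,\ref{alg} has computed an iterate $x_k$, $k\le m$, with
\[
\|b-Ax_k\|\le7\sqrt\kappa\,\tau\|b\|+O\big((M+m)\sqrt m\,\epsilon\,\|A\|\|x^\ast\|\big).
\]
If $\epsilon=0$, this iterate satisfies $\|x^\ast-x_k\|_A\le2\tau\|x^\ast\|_A$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:model} to the first $m$ iterations, or to the whole run if it stops earlier. Let $\mu$ be the spectral measure of $(\tilde A,\tilde v)$, and let $\Lambda=\|A\|+\eta$. Then $|Q|\le\tau$ on the support of $\mu$. Let $k\ge1$ be the first index with $E_k\le4\tau^2E_0$. It is reached within these iterations, because $E_m\le\tau^2E_0$ by the optimality of CG, and because the model error is zero if the run stops.

The iterate $x_k$ is available after $1+k+R_{k-1}$ rounds. If $k=1$, this number is $2\le m+1$. If $k\ge2$, Eqs.\,\eqref{eq:repairs} and \eqref{eq:deficit} apply to the index $k-1$ and give
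\[
R_{k-1}\log(M/50)\le7.23\,(m-k)+6\log(125\|Q\|/\tau).
\]
As $\log(M/50)\ge7.6$, the bound \eqref{eq:total} follows.

The condition number of $\tilde A$ is at most $3\kappa$, so $\|\tilde r_k\|\le2\tau\sqrt{3\kappa}\,\rho_0$. Eq.\,\eqref{eq:rho} and Theorem~\ref{thm:gap} now give the residual bound. If $\epsilon=0$, then $\mu$ is the spectral measure of $(A,v_0)$, which gives the last claim.
\end{proof}

The algorithm does not need to know $Q$ or any bound on the spectrum. Three cases illustrate the theorem for $M=10^5$.
\begin{itemize}
\item For the scaled Chebyshev polynomial, $\|Q\|=1$. It suffices that $m\ge\frac12\sqrt{\tilde\kappa}\log(2/\tau)$, where $\tilde\kappa=\Lambda/(\lambda_{\min}-\eta)$, and the number of rounds is at most $m+1+0.8\log(125/\tau)$. For $\tau=10^{-8}$ this is at most $m+20$, whatever the condition number.
\item Superlinear bounds that exploit isolated small eigenvalues use polynomials with $|Q|\le1$ on an interval $[t\Lambda,\Lambda]$. For $t\le1/4$, Bernstein's inequality gives $\log\|Q\|\le3m\sqrt t$. The count then grows by at most $2.4\,m\sqrt t$ further rounds.
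\item If $Q$ is exponentially large in gaps of the upper spectrum, Eq.\,\eqref{eq:total} may be weaker than Theorem~\ref{thm:local}. The next section shows that the dependence on $\|Q\|$ cannot be removed.
\end{itemize}

\section{Lower bounds for general pipelined methods}\label{sec:lower}

\subsection{The model}

Let $\|b\|=1$, and let a reduction last $\ell\ge1$ rounds. In round $t=1,2,\dots$ a method chooses a linear combination $y_t$ of $b,z_1,\dots,z_{t-1}$ and obtains $z_t=Ay_t$. In the same round it may launch any number of dot-products between such combinations. Their values can be used from round $t+\ell$ on. All choices are deterministic functions of the dot-products received so far, and may also depend on the parameters $k,J,\ell,M$ below. Storage and scalar work are free.

In exact arithmetic the method must deliver the Lanczos vectors $v_0=b,v_1,\dots$ as linear combinations of the same kind. Delivering the CG residuals is equivalent, by rescaling. Let $t_i$ be the last round whose product has a nonzero coefficient in $v_i$. We require that the vectors are formed \emph{in order}, $0=t_0<t_1<t_2<\cdots$, and we measure the cost of $v_k$ by $t_k$. This covers pipelined and $s$-step schedules, explicit recomputations, and shifts that are fixed in advance or computed on the fly. It excludes the retroactive correction of a whole basis. Two fused \spmv s count as two rounds.

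Stability is measured as with the propagation matrices of \cite{CV,CYAGV}. Replace a single product $z_t$ by $Ay_t+\xi$, and repeat all vector operations with unchanged scalars. The delivered vectors then have defects $f_i$ in Eq.\,\eqref{eq:lanczos}. The method is \emph{$M$-stable} if
\begin{equation}\label{eq:stable}
\|f_i\|\,\|y_t\|\le M\|\xi\|
\end{equation}
for all SPD inputs and all $i,t,\xi$. An \spmv{} error of size $\epsilon\|A\|\|y_t\|$ may thus cause defects of size at most $M\epsilon\|A\|$.

\subsection{Construction of a worst-case matrix}

Fix an $M$-stable method with $M\ge1$, and integers $J\ge1$ and $k\ge(\ell+1)J$. Put $\vartheta=1/(5M)$. Let $e_0,\dots,e_k$ be the unit vectors of $\mathbb R^{k+1}$, let $e_{k+1}=0$, and take
\begin{equation}
b=e_0,\qquad A=\sum_{i=0}^kd_i\,(e_i+\omega_ie_{i+1})(e_i+\omega_ie_{i+1})^T .
\end{equation}
For positive $d_i,\omega_i$ this matrix is tridiagonal and SPD, with $v_i=e_i$, $\gamma_i=d_i+\omega_{i-1}^2d_{i-1}$ and $\delta_i=\omega_id_i$. Divide the first $(\ell+1)J$ indices into $J$ blocks $j,\dots,j+\ell$, and set
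\begin{equation}
(d_i,\omega_i)=\begin{cases}(1\text{ or }2,\ \vartheta),&j\le i<j+\ell,\\(\vartheta^{2\ell},\ \vartheta^{-\ell}),&i=j+\ell,\\(1,\ 1),&i\ge(\ell+1)J.\end{cases}
\end{equation}
Indices of the first kind are called \emph{hidden}.

By Gershgorin's theorem $\|A\|\le4$. Every decrement $\rho_i^2/d_i$ of the squared error is at most $1$, and the last one, for $i=k$, equals $1$. So the relative $A$-norm error of $x_k$ is still at least $(k+1)^{-1/2}$. The example therefore does not rely on iterating past convergence.

Call a round \emph{advancing} if its product has a nonzero entry beyond all nonzero entries of $b$ and of the earlier products. Call it \emph{idle} otherwise. The $i$-th advancing round $s_i$ is the first round whose input $y$ has $y(i-1)\ne0$, and the first whose product has a nonzero entry $i$. If round $t_i$ is advancing, then $t_i=s_i$, because $v_i=e_i$.

We choose the hidden values in increasing order of their index $h$. No product before round $s=s_{h+1}$ depends on $d_h,d_{h+1},\dots$, and no dot-product involving $z_s$ arrives before round $s+\ell+1$. So the coefficients used in rounds up to $s+\ell$ do not depend on these values either. For $y$ supported on $0,\dots,h$ we have
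\[
Ay=A^-y+y(h)\,d_h(e_h+\vartheta e_{h+1}),
\]
where $A^-y$ is supported on $0,\dots,h$ and $A^-$ depends only on $d_0,\dots,d_{h-1}$. It follows by induction that the inputs in rounds $s+1,\dots,s+\ell$, up to and including the first advancing one, have the form
\[
y=y'+\beta\,d_h(e_h+\vartheta e_{h+1}).
\]
Here $y'$ is supported on $0,\dots,h$, and $y',\beta$ do not depend on $d_h,d_{h+1},\dots$. The round is advancing exactly when $\beta\ne0$.

If such a round occurs, choose $d_h\in\{1,2\}$ so that $|y(h)|=|y'(h)+\beta d_h|\ge|\beta|/2$. Then $|y(h+1)|\le2\vartheta|\beta|\le4\vartheta\|y\|$. Otherwise choose $d_h=1$. Later choices do not affect this outcome. For every hidden $h$ we have thus arranged that
\begin{equation}\label{eq:alt}
s_{h+2}>s_{h+1}+\ell\qquad\text{or}\qquad|y_t(h+1)|<\|y_t\|/M\ \text{ for }t=s_{h+2}.
\end{equation}

Suppose that round $t=t_{h+2}$ is advancing, so that $t=s_{h+2}$. Comparing entries $h+2$ shows that the coefficient of $z_t$ in $v_{h+2}$ is $1/(\delta_{h+1}y_t(h+1))$. An error $\xi$ in $z_t$ does not affect $v_h$ or $v_{h+1}$, so it causes the defect $f_{h+1}=-\xi/y_t(h+1)$. By Eq.\,\eqref{eq:stable}, the second alternative in Eq.\,\eqref{eq:alt} is impossible. Hence at least $\ell$ idle rounds lie between $s_{h+1}$ and $s_{h+2}$.

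Now consider the $\ell+1$ rounds $t_{j+1}<\dots<t_{j+\ell+1}$ that belong to a block. If at most one of them is advancing, then $\ell$ of them are idle. Otherwise $t_{i'}=s_{i'}$ and $t_i=s_i$ for some $j+1\le i'<i\le j+\ell+1$. The index $i-2$ is then hidden, and $\ell$ idle rounds lie between $s_{i-1}\ge t_{j+1}$ and $s_i$. In both cases the interval $[t_{j+1},t_{j+\ell+1}]$ contains $\ell$ idle rounds. These $J$ intervals are disjoint, and $v_k$ also needs $k$ advancing rounds. Therefore
\begin{equation}\label{eq:lower}
t_k\ge k+\ell J .
\end{equation}

\subsection{Sharpness}

\emph{Depth one.} In exact arithmetic Alg.\,\ref{alg} belongs to the model with $\ell=1$. An error $\xi$ in the regular \spmv{} of an iteration $j$ without repair creates the gap $\xi/\delta_j$, and the input of that \spmv{} has norm at most $(1+\chi_j)\delta_j$. Until the next repair, $f_i=-h_i$ and Eq.\,\eqref{eq:first} give
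\[
\|f_i\|\|y\|\le(1+\chi_j)\chi_{j+1}\cdots\chi_{i-1}\|\xi\|\le\psi_i\|\xi\|\le M\|\xi\| .
\]
The same bound holds, without the factor $1+\chi_j$, for the initial and repair products. A discarded product has no effect. So the algorithm is $M$-stable. As repairs are never consecutive, $t_k=k+R_{k-1}\le k+\lfloor k/2\rfloor$. This matches Eq.\,\eqref{eq:lower} with $J=\lfloor k/2\rfloor$.

\emph{Depth $\ell$.} The following schedule advances from $v_j$ to $v_{j+\ell+1}$. In its rounds $1,\dots,\ell+1$, compute $Av_j,\dots,A^{\ell+1}v_j$. For $q=1,\dots,\ell+1$, launch in round $q+1$ all dot-products among $v_0,\dots,v_j,Av_j,\dots,A^qv_j$. They determine the moments $(b,A^pb)$ for $p\le2(j+q)$, and hence $\gamma_{j+q-1}$ and $\delta_{j+q-1}$. They arrive in round $\ell+1+q$. In that round, form $v_{j+q}$ by Eq.\,\eqref{eq:lanczos} and multiply it by $A$.

Round $2\ell+2$ serves as round $1$ of the next block, so $\ell+1$ iterations cost $2\ell+1$ rounds. Each $v_{i+1}$ is formed from an explicit product $Av_i$, so the method is $1$-stable. Its scalars come from a monomial basis, and we make no floating point claim for it.

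\emph{The polynomial bound.} Let $\ell=1$, $m=k+1$ and $\tau=1/(2m)$. For the matrix constructed above, the first CG iterate with relative $A$-norm error at most $2\tau$ is $x_m$, which requires $v_k$. The polynomial $Q(\lambda)=\det(A-\lambda I)/\det A$ has degree $m$ and vanishes on the spectrum, and $\det A\ge\vartheta^{2J}$.

Expand $\det(A-\lambda I)$ across the entry $\delta_{2J-1}=\vartheta$, for $\lambda\in[0,4]$. The two leading minors are at most $4^{2J}$ in modulus. The two trailing minors are Chebyshev polynomials of the second kind, bounded by $m$. Hence $\|Q\|\le2m(20M)^{2J}$. If $(20M)^J\ge2m$, this gives $\log(\|Q\|/\tau)\le4J\log(20M)$.

We collect these results.

\begin{theorem}\label{thm:lower}
Consider deterministic methods that form the Lanczos vectors in order, in the model above, and let $M\ge1$.
\begin{enumerate}
\item[(a)] If $\ell+1$ divides $k$, the smallest worst-case value of $t_k$ among $M$-stable methods is exactly
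\[
\Big(2-\frac1{\ell+1}\Big)k .
\]
\item[(b)] For $\ell=1$, $M\ge2$ and every $k$, that value is $\lfloor3k/2\rfloor$, and Alg.\,\ref{alg} attains it.
\item[(c)] Let $\ell=1$, $m\ge2J+1$, $(20M)^J\ge2m$ and $\tau=1/(2m)$. For every $M$-stable method there are an SPD system and a polynomial $Q$ of degree $m$, with $Q(0)=1$ and $Q(A)=0$, such that the Lanczos vectors needed for a relative $A$-norm error $2\tau$ cost at least
\[
m-1+J\ \ge\ m-1+\frac{\log(\|Q\|/\tau)}{4\log(20M)}
\]
rounds.
\end{enumerate}
\end{theorem}

By part (c), the last term of Eq.\,\eqref{eq:total} has the right order. The condition numbers of the examples grow with $M$, so the theorem does not concern methods whose amplification may depend on $\kappa$.

The constant $3/2$ is not an artifact of using the Lanczos process as the reference. In the Hestenes--Stiefel implementation, the amplification in $f_i$ is of order $\|p_i\|$, with $p_i$ normalized as in Eq.\,\eqref{eq:update}. For $\ell=1$ our proof uses Eq.\,\eqref{eq:stable} only at the indices $i=h+1$. There $|\rho_i|$ is minimal, so $\|p_i\|^2=\sum_{j\le i}\rho_i^2/\rho_j^2\le k+1$. Running the construction with $M\sqrt{k+1}$ in place of $M$ shows that the lower bound in (b) also holds for methods that are allowed the amplification $M\|p_i\|$.

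\section{Conclusion}

Once the term from the previous iteration is moved inside the \spmv, the shift of Cools and Vanroose becomes a prediction of the next Lanczos coefficient. A running mean, backed by an occasional repair, keeps the local rounding errors within a constant factor of those of the classic Lanczos process. Barring near-breakdowns, this costs at most three rounds per two iterations, and no method in the model of Section~\ref{sec:lower} does better in the worst case. Measured against the Chebyshev bound, the cost is only an additive logarithmic term.

The threshold $M\ge10^5$ in Theorem~\ref{thm:rounds} has not been optimized. Like other hypotheses of Paige--Greenbaum type, the condition $\eta_m\le\lambda_{\min}/2$ is too restrictive to certify large computations in double precision. Theorem~\ref{thm:local} needs neither assumption. We have reported no numerical experiments. Preconditioning, and a floating point algorithm that attains the cost $2-1/(\ell+1)$ for $\ell\ge2$, are left open.

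\end{document}
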